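\documentclass[a4paper,11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\begin{trivlist}\item[\hspace{\labelsep}{\em Proof.}]}{\hspace*{\fill}$\Box$\end{trivlist}}
\newcommand{\KT}{\mathrm{KT}}
\newcommand{\FF}{\mathrm{FF}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A tight average-case analysis of the Kierstead-Trotter algorithm\\ for online unit interval coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Araki and Kobayashi showed that the Kierstead-Trotter algorithm uses $3\omega-3$ colors on unit intervals in the worst case, where $\omega$ is the clique number. We ask how many colors it uses on a typical input. Consider $n$ unit intervals whose left endpoints are independent and uniform in $[0,L]$, where $L\to\infty$ and $n\ge L^{1-o(1)}$. We determine the number of colors up to a factor $1+o(1)$, with high probability. It is $(3-o(1))\omega$ if $n\gg L\ln L$ and $(5/2+o(1))\omega$ if $n\ll L\ln L$, and an explicit curve joins these two ratios. Throughout this range, the algorithm uses at least $3/2-o(1)$ times as many colors as {\sc First-Fit} with high probability.
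\end{abstract}

\section{Introduction}

In online interval coloring, intervals arrive one at a time, and each must receive a permanent color on arrival. Intersecting intervals must have different colors. The number of colors is compared with the offline optimum, which equals the clique number $\omega$ of the intersection graph. We consider closed intervals of length one.

\medskip
{\bf Previous Results and Our Results.}~
The algorithm of Kierstead and Trotter~\cite{KT} divides the intervals into at most $\omega$ levels and spends at most three colors on each level. Its guarantee of $3\omega-2$ colors is optimal for intervals of arbitrary lengths. Araki and Kobayashi~\cite{AK} showed that for unit intervals its worst case is $3\omega-3$, whereas that of {\sc First-Fit} is $2\omega-1$~\cite{CS,EL}. Their instance prescribes the positions and the order of the intervals precisely, so one might expect the algorithm to do much better on most inputs. We are not aware of an earlier average-case analysis of this algorithm.

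We show that its worst case is asymptotically typical for dense inputs, and we determine how much it gains on sparser ones. Let the input be $[y_1,y_1+1],\ldots,[y_n,y_n+1]$, where the $y_i$ are independent and uniform in $[0,L]$. Assume that $L\to\infty$ and $n\ge L^{1-o(1)}$. This is the range in which $\omega$ tends to infinity with $L$. There is no upper bound on $n$ in terms of $L$. If $n/(L\ln L)\to c\in[0,\infty]$, we prove that the number of colors divided by $\omega$ converges in probability to
\begin{equation}\label{eq:rho}
\rho(c)=
\begin{cases}
5/2 & \text{if } c=0,\\[1mm]
2+\dfrac{H^{-1}(1/(2c))}{H^{-1}(1/c)} & \text{if } 0<c<\infty,\\[3mm]
3 & \text{if } c=\infty,
\end{cases}
\end{equation}
where $H(a)=a\ln a-a+1$ for $a\ge1$. The function $\rho$ is continuous on $[0,\infty]$. We also show that, with high probability, the algorithm uses at least $3/2-o(1)$ times as many colors as {\sc First-Fit} does on the same input. These results are stated in Theorem~\ref{thm:main}.

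The formula has a simple explanation. Almost every level uses two colors. Level $j$ can use a third color only if two disjoint cliques of size $j$ lie close together, and almost every level low enough for this does use it. The main difficulty is that the level of an interval can depend on intervals far away from it. We therefore construct local patterns that work regardless of the rest of the input.

\medskip
{\bf Related Results.}~
For worst-case unit interval coloring, the lower bound of $3/2$ on the competitive ratio~\cite{EL} was recently raised to $8/5$ by Curbelo~\cite{C}. The closest probabilistic result that we know is due to Ye et al.~\cite{Y}. They observed that, for fixed $\omega$, {\sc First-Fit} uses $2\omega-1$ colors with high probability when sufficiently many disjoint copies of a worst-case instance arrive in random order. We also use many independent trials. In our setting, however, the graph itself is random, $\omega$ grows, and the number of trials may be arbitrarily small compared with $\omega$.

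Our input is a one-dimensional random geometric graph. The offline clique and chromatic numbers of random geometric graphs were studied by Penrose~\cite{P} and by McDiarmid and M\"uller~\cite{MM}. The asymptotic value of $\omega$, the function $H$ and the three density regimes all appear in those works. We obtain the value of $\omega$ again along the way.

\section{Kierstead-Trotter algorithm}

At any moment, let $N(x)$ be the number of revealed intervals containing the point $x$, and let $D_i(x)$ be the number of those whose level is at most $i$. We call $x$ an {\em $i$-wall} if $D_i(x)\ge i$. Every point is a $0$-wall, and an $i$-wall remains an $i$-wall forever. Pairwise intersecting intervals have a common point, so the following description is equivalent to the one by cliques in~\cite{AK}.

\medskip
\noindent\rule{\textwidth}{0.5mm}\\
{\bf Kierstead-Trotter algorithm}\\[-2mm]
\rule{\textwidth}{0.1mm}\\
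Each level has its own palette. When an interval $v$ arrives:\\
{\bf Step 1:} Let the level $\ell(v)$ be the least $i\ge1$ such that $v$ contains no $i$-wall formed by the earlier intervals.\\
{\bf Step 2:} Give $v$ the first color of the palette of level $\ell(v)$ that is not used on an earlier interval meeting $v$.\\[-2mm]
\rule{\textwidth}{0.1mm}
\medskip

We write $\KT$ and $\FF$ for the numbers of colors used by this algorithm and by {\sc First-Fit}.

Until Theorem~\ref{thm:main} we work with the following {\em Poisson input}. Take a Poisson process of intensity one on $[0,L]\times[0,\infty)$. A point $(y,t)$ stands for the interval $[y,y+1]$ arriving at time $t$, and the input ends at time $\lambda$. We write $N_t(x)$ for the value of $N(x)$ at time $t$, including an arrival at time $t$. For $k\ge\lambda$ put
\[
I(k)=\lambda H(k/\lambda)=k\ln(k/\lambda)-k+\lambda ,
\]
and define $w_1,w_2>\lambda$ by
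\begin{equation}\label{eq:w}
r\,I(w_r)=\ln L\qquad(r=1,2).
\end{equation}
Since $I$ is increasing and convex and $I(\lambda)=0$, we have $w_1/2\le w_2\le w_1$.

In the theorems, $L\to\infty$ and $\lambda\ge L^{-o(1)}$. Then $w_1,w_2\to\infty$, because for fixed $k$ either $\lambda\ge k$ or $I(k)\le k\ln(k/\lambda)=o(\ln L)$. ``With high probability'' means with probability tending to one.

\section{Analysis}

We begin with the upper bound. The first lemma is the basic observation behind the analysis in~\cite{KT}.

\begin{lemma}\label{lem:witness}
Just after an interval $v$ receives level $i$, it contains an $i$-wall that belongs to no other interval of level $i$, earlier or later. In particular, $i\le\max_{x\in v}N(x)$ at that moment.
\end{lemma}
\begin{proof}
Just before its arrival, $v$ contains an $(i-1)$-wall $x$ that is not an $i$-wall. Thus $D_{i-1}(x)=D_i(x)=i-1$, and no earlier interval of level $i$ contains $x$. The arrival of $v$ makes $x$ an $i$-wall, so no later interval of level $i$ contains it either.
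\end{proof}

We fix one such point and call it the {\em witness} of $v$.

\begin{lemma}\label{lem:three}
Every level uses at most three colors. If level $j$ uses three colors, then there are points $x,x'$ with $1<x'-x\le3$ and $N(x),N(x')\ge j$.
\end{lemma}
\begin{proof}
Let $v$ have level $j$. The witnesses of its neighbors of level $j$ lie outside $v$. No two of them lie on the same side of $v$, since the neighbor with the farther witness would contain the nearer witness. Hence $v$ has at most two neighbors of level $j$. If $v$ receives the third color, it has exactly two, and their witnesses are the required points.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $\varepsilon>0$. For the Poisson input with $L\to\infty$ and $\lambda\ge L^{-o(1)}$, with high probability
\[
\omega\le(1+\varepsilon)w_1,\qquad \KT\le(1+\varepsilon)(2w_1+w_2),\qquad \FF\le2(1+\varepsilon)w_2 .
\]
\end{theorem}
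\begin{proof}
If $X$ is Poisson with mean $\mu$ and $k\ge\mu$, then
\begin{equation}\label{eq:tail}
\mu\Pr(X\ge k-1)=\E[X\,\mathbf 1_{X\ge k}]\le\E[X(k/\mu)^{X-k}]=ke^{-\mu H(k/\mu)}.
\end{equation}
Let $k_r=(1+\varepsilon)w_r$. Since $I'(k)\ge\ln(k/w_r)$, we have $I(k_r)\ge I(w_r)+w_rH(1+\varepsilon)$. Therefore $k_re^{-I(k_r)}=o(L^{-1/r})$. We now bound three expectations using \eqref{eq:tail} and the Mecke formula~\cite{LP}.

If $\omega\ge k_1$, then some left endpoint $y$ has at least $k_1-1$ other left endpoints in $[y,y+1]$. The expected number of such $y$ is at most $Lk_1e^{-I(k_1)}=o(1)$.

Suppose that a level $j\ge k_2$ uses three colors, and take $x,x'$ from Lemma~\ref{lem:three}. Let $y$ be the largest left endpoint that is at most $x$, and let $y'$ be the smallest that is at least $x'-1$. Then $0<y'-y\le4$, and each of the disjoint ranges $[y-1,y]$ and $[y',y'+1]$ contains at least $k_2-1$ further left endpoints. The expected number of such pairs is at most $4L(k_2e^{-I(k_2)})^2=o(1)$. No level exceeds $\omega$ by Lemma~\ref{lem:witness}, so $\KT\le2k_1+k_2$ with high probability.

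Finally, if $\FF\ge2k_2$, then some interval has at least $2k_2-1$ neighbors. By \eqref{eq:tail} with $\mu=2\lambda$, the expected number of such intervals is at most $Lk_2e^{-2I(k_2)}=o(1)$.
\end{proof}

We turn to the lower bound, for which we need three tools. The first says that a point where $N$ has always been nearly maximal is close to being a wall at every level.

\begin{lemma}\label{lem:deficit}
Let $p$ be a point, $s$ a time, and $d,m$ positive integers. Suppose that $N_t(x)\le N_t(p)+d$ whenever $t\le s$ and $|x-p|\le1$, and that $N_s(p)\ge m-d$. Then at time $s$ we have $D_i(p)\ge i-d$ for every $i\le m$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:witness}, the $k$th interval containing $p$ has level at most $k+d$ if it arrives by time $s$. For $d<i\le m$, the first $i-d$ intervals containing $p$ have arrived by time $s$, and so have levels at most $i$.
\end{proof}

The segment $[0,L]$ contains $\lfloor L/10\rfloor$ non-overlapping {\em windows} of length ten. The {\em content} of a window consists of the Poisson points $(y,t)$ with $y$ in the window. When considering one window, we translate it to $W=[-4,6]$. For $x\in[-3,6]$, the value $N_t(x)$ depends only on the content of $W$. When considering level $j$, we put
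\[
\eta=\lceil10^7\sqrt j\,\rceil .
\]

\begin{lemma}\label{lem:regular}
Let $Q$ be the law of a Poisson process on $W\times[0,T]$ with intensity $g(y)\,dy\,dt$ and total mass at most $20j$. Then the event
\[
\mathcal D=\bigl\{\,|N_t(x)-\E_QN_t(x)|\le\eta\ \text{ for all } t\le T \text{ and } x\in[-3,6]\,\bigr\}
\]
satisfies $Q(\mathcal D)\ge1-10^{-9}$.
\end{lemma}
\begin{proof}
We use the standard argument for Cairoli's maximal inequality. Let $S(y,t)$ be the number of points in $[-4,y]\times[0,t]$ minus its mean. Then $S(y,T)$ is a martingale in $y$, and $\sup_y|S(y,t)|$ is a submartingale in $t$. Two applications of Doob's $L^2$ inequality give $\E_Q\sup_{y,t}S(y,t)^2\le16\cdot20j$. Since $|N_t(x)-\E_QN_t(x)|\le2\sup|S|$, the event $\mathcal D$ fails with probability at most $1280j/\eta^2$.
\end{proof}

\begin{lemma}\label{lem:windows}
Fix a time horizon. Let $P$ be the law of the content of a window up to that time, and let $\mathcal F$ be an event determined by the whole input up to that time. Let $\nu$ be a probability law with $P\ge q\nu$ as measures, where $q>0$. Suppose that for each window and each fixed input outside it, $\mathcal F$ has probability at least $1-\theta$ when the content of that window is drawn from $\nu$. Then
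\[
\Pr(\mathcal F)\ge1-\theta-e^{-q\lfloor L/10\rfloor}.
\]
\end{lemma}
\begin{proof}
Write $P=q\nu+(1-q)\nu'$ with a probability law $\nu'$. Mark each window independently with probability $q$. Draw the contents independently, from $\nu$ in marked windows and from $\nu'$ in the others. This gives the correct distribution. No window is marked with probability at most $e^{-q\lfloor L/10\rfloor}$. Otherwise, condition on the marks and on the input outside the first marked window, and apply the hypothesis.
\end{proof}

The next lemma handles the levels $j\le\lambda$. Since $L$ may grow arbitrarily slowly, we need a pattern whose probability does not tend to zero with $j$. We use four peaks of $N$ that rise above their surroundings by a large multiple of $\sqrt j$. Each peak supplies one interval of level $j$. These four intervals form a path whose two ends arrive first, which is the usual way to force a third color from {\sc First-Fit}.

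\begin{lemma}\label{lem:low}
For every $\theta>0$ there is $J$ such that, for all $j,L\ge J$, level $j$ uses three colors by time $j$ with probability at least $1-\theta$.
\end{lemma}
\begin{proof}
Let $C\ge10$ be an integer, to be chosen in terms of $\theta$, and let $j$ be large in terms of $C$. Put $\Delta=C\eta$ and $m=j-2\Delta$. For $k=1,\ldots,4$ let
\[
p_k=1.2(k-1),\qquad Z_k=[p_k-0.05,\,p_k+0.05],
\]
and let $c_1=c_4=100$ and $c_2=c_3=99$. We call the sets $Z_k$ {\em zones}. No unit interval meets two zones.

Let $Q$ be the law of the Poisson process on $W\times[0,\infty)$ with intensity $g(y)\,dy\,dt$, where $g=1+c_k\Delta/j$ on $[p_k-1,p_k]$ and $g=1$ elsewhere. For large $j$ we have $1\le g\le2$. For $x\in[-3,6]$,
\[
\E_QN_t(x)=t+\frac tj\,\Delta\psi(x),\qquad\text{where}\quad\psi(x)=\sum_kc_k\max\{0,1-|x-p_k|\}.
\]
Within distance $0.2$ of $p_k$ only the $k$th term is nonzero, and at distance at least $0.2$ from all the $p_k$ we have $\psi\le80$. Thus $\psi\le\psi(p_k)=c_k$ on $[p_k-1,p_k+1]$, and $\psi\le95$ outside the zones.

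Let $\mathcal D$ be the event of Lemma~\ref{lem:regular} with $T=j$. Since $\Delta^2/j$ is bounded in terms of $C$, on $\mathcal D$ we have
\begin{equation}\label{eq:profile}
\bigl|N_{j-\beta\Delta}(x)-j-(\psi(x)-\beta)\Delta\bigr|\le2\eta\le0.2\Delta
\qquad(0\le\beta\le102,\ x\in[-3,6]).
\end{equation}

{\em The four intervals.}
Let $\tau_k$ be the first time at which $\max_{x\in Z_k}N_t(x)=j-1$, and let $u_k$ be the first interval after $\tau_k$ that meets $Z_k$. Let $\mathcal U_k$ be the event that $u_k$ arrives by time $\tau_k+1$ and that its left endpoint is $p_k-\xi_k$ with
\[
k/4-0.2\le\xi_k\le k/4-0.15 .
\]
This event depends only on the points with $y\in[p_k-1.05,p_k+0.05]$, and these four ranges are disjoint. By the strong Markov property, $Q(\mathcal U_k)\ge(1-e^{-1.1})\cdot0.05/2.2>0.01$. Hence $\mathcal U=\bigcap_k\mathcal U_k$ has $Q(\mathcal U)\ge10^{-8}$. On $\mathcal U$ we have $Z_k\subseteq u_k$, and $u_1,u_2,u_3,u_4$ induce a path in this order.

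Put
\[
s_k=j-(c_k+1.5)\Delta,\qquad t_k=j-(c_k+0.4)\Delta,\qquad t^*=j-98\Delta .
\]
On $\mathcal D$, inequality \eqref{eq:profile} gives
\begin{equation}\label{eq:times}
N_{s_k}(p_k)\ge m,\qquad t_k<\tau_k\le j-(c_k-0.4)\Delta .
\end{equation}
So on $\mathcal D\cap\mathcal U$, both $u_1$ and $u_4$ arrive before $u_2$ and $u_3$, and all four arrive by time $t^*$. It also gives $N_{t^*}(x)<m$ for every $x\in[-3,6]$ outside the zones. Thus, on $\mathcal D$,
\begin{equation}\label{eq:zones}
\text{up to time $t^*$, every $i$-wall in $[-3,6]$ with $i>m$ lies in a zone.}
\end{equation}

{\em Their levels and colors.}
Fix any input outside $W$. Suppose that $\mathcal D\cap\mathcal U$ occurs and that $\ell(u_k)>m$ for all $k$. We show that level $j$ uses three colors.

Just before $u_k$ arrives, the maximum of $N$ on $u_k$ is $j-1$, and it is attained at some $x\in Z_k$. Let $m<i<j$. If all intervals containing $x$ have level at most $i$, then $x$ is an $i$-wall. Otherwise one of them has level greater than $i$ and so contains an $i$-wall, which lies in $Z_k$ by \eqref{eq:zones}. In both cases $u_k$ contains an $i$-wall. It contains no $j$-wall, so $\ell(u_k)=j$.

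Now let $v$ be an interval of level $j$ that arrives by time $t^*$ and meets some $u_k$. By \eqref{eq:zones}, its witness lies in some zone $Z_h\subseteq u_h$, so $v=u_h$ by Lemma~\ref{lem:witness}. Hence Step~2 sees only the path. The intervals $u_1$ and $u_4$ receive the first color, and the other two receive the second and the third.

{\em Low levels are unlikely.}
We next bound the probability that $\ell(u_k)\le m$, keeping the outside input fixed. Fix $k$. Let $Y_t(i)$ be the set of $y\in[p_k-1,p_k]$ such that $[y,y+1]$ would receive a level at most $i$ if it arrived just after time $t$. This set shrinks as $t$ grows. We write $|Y_t(i)|$ for its Lebesgue measure.

Let $X_i$ count the intervals that contain $p_k$, arrive in $(s_k,t_k]$, and receive a level at most $i$. At time $t$ they arrive with conditional intensity $\int_{Y_{t-}(i)}g$. The integral $\Gamma_i$ of this intensity over $(s_k,t_k]$ is at least $\Delta|Y_{t_k}(i)|$. The exponential martingale of a counting process with bounded intensity gives $\E_Q\exp(-X_i+(1-1/e)\Gamma_i)=1$. By Markov's inequality,
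\begin{equation}\label{eq:mart}
Q\bigl(|Y_{t_k}(i)|\ge8/C\ \text{ and }\ X_i<2\eta\bigr)\le e^{-2\eta}.
\end{equation}

Suppose that $\mathcal D$ occurs and $Y_{t_k}(m)$ is nonempty. Let $i\le m$ be the largest level that an interval with left endpoint in $Y_{t_k}(m)$ would receive just after time $t_k$. Then $Y_{t_k}(i)=Y_{t_k}(m)$, and $p_k$ is not an $i$-wall at time $t_k$. Lemma~\ref{lem:deficit} applies at time $s_k$ with $p=p_k$ and $d=2\eta$, by $\mathcal D$, \eqref{eq:times} and the maximality of $\psi(p_k)$. It gives $D_i(p_k)\ge i-2\eta$ at time $s_k$, so $X_i<2\eta$. Summing \eqref{eq:mart} over $i\le m$, we obtain
\[
Q\bigl(\mathcal D\ \text{ and }\ |Y_{t_k}(m)|\ge8/C\bigr)\le je^{-2\eta}.
\]

If $\mathcal D\cap\mathcal U$ occurs and $\ell(u_k)\le m$, then a point with $y\in Y_{t_k}(m)$ arrives within one time unit after the stopping time $\max\{\tau_k,t_k\}$. Given the history up to that time, such an arrival has probability at most $2|Y_{t_k}(m)|$. Therefore
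\begin{equation}\label{eq:fail}
Q\bigl(\mathcal D\cap\mathcal U\cap\{\ell(u_k)\le m\text{ for some }k\}\bigr)\le64/C+4je^{-2\eta}.
\end{equation}

{\em Return to uniform intensity.}
Let $P$ be the law of the process of intensity one. On $W\times[0,j]$ we have
\[
\ln\frac{dQ}{dP}=\sum_{(y,t)}\ln g(y)-j\int_W(g-1),
\]
where the sum is over the points of the process. Under $Q$, this has mean $j\int_WH(g)$ and variance $j\int_Wg\ln^2g$. Both are at most $2j\int_W(g-1)^2\le8\cdot10^4\Delta^2/j$, which is bounded in terms of $C$. By Chebyshev's inequality there is $B=B(C)$ with $Q(dQ/dP>B)\le10^{-9}$.

Let $\mathcal E=\mathcal D\cap\mathcal U\cap\{dQ/dP\le B\}$. This event is determined by the content of $W$ up to time $j$, and $Q(\mathcal E)\ge10^{-9}$. Let $\nu$ be the law of that content under $Q(\,\cdot\mid\mathcal E)$. Then $P\ge q\nu$ with $q=10^{-9}/B$, which does not depend on $j$. By \eqref{eq:fail} and Lemma~\ref{lem:windows}, level $j$ fails to use three colors by time $j$ with probability at most
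\[
10^9\bigl(64/C+4je^{-2\eta}\bigr)+e^{-q\lfloor L/10\rfloor}.
\]
This is at most $\theta$ if we choose first $C$ and then $J$ large enough.
\end{proof}

Levels well above $\lambda$ are reached only at rare cliques, so we must use as few such cliques as possible. We show that one clique of size $j-O(\sqrt j)$ can supply two intervals of level $j$, after $O(\sqrt j)$ further intervals have been added.

\begin{lemma}\label{lem:high}
For all $\varepsilon,\theta\in(0,1)$ there is $J$ such that the following holds for $r\in\{1,2\}$. If $j,L\ge J$ and
\[
(1+\varepsilon)\lambda\le j\le(1-\varepsilon)w_r,
\]
then level $j$ uses at least $r+1$ colors by time $\lambda$ with probability at least $1-\theta$.
\end{lemma}
\begin{proof}
Let $j$ be large in terms of $\varepsilon$, and put
\[
T=(1-1/j)\lambda,\qquad b=j-5\eta,\qquad m=j-4\eta,\qquad\delta=j^{-2}.
\]
We have $j-\lambda\ge\varepsilon j/2$, and hence $b>T$. We describe a pattern for the content of $W$ in two phases.

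{\em The first phase.}
The {\em peaks} are the point $0$ and, if $r=2$, the point $3/2$. Let $Q$ be the law of the Poisson process on $W\times[0,T]$ with intensity $b/T$ when $y\in[p-1,p]$ for a peak $p$, and intensity one elsewhere. For each $t\le T$, the mean $\E_QN_t(x)$ is maximal at the peaks, where it equals $tb/T$. If $r=2$ and $x\in[1/2,1]$, then
\begin{equation}\label{eq:valley}
\E_QN_T(x)=(b+T)/2\le j-\varepsilon j/4 .
\end{equation}
Let $\mathcal E$ be the event that $\mathcal D$ of Lemma~\ref{lem:regular} occurs and that no point of $W\times[0,T]$ in the process has $y$ within $4\delta$ of a multiple of $1/2$. The expected number of such points is $O(1/j)$, so $Q(\mathcal E)\ge1/2$. The pattern requires $\mathcal E$. We call the intervals of this phase {\em old}.

On $\mathcal E$ we have $N_T\le m$ on $[-3,6]$, and $N_T(p)\ge m-2\eta$ at each peak $p$. Whatever the outside input is, Lemma~\ref{lem:deficit} shows that at time $T$
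\begin{equation}\label{eq:peak}
D_i(p)\ge i-2\eta\qquad\text{for every peak $p$ and every } i\le m.
\end{equation}

{\em The second phase.}
Let
\[
A_1=[-1,0],\qquad A_2=[0,1],\qquad A_3=[1/2,3/2],\qquad A_4=[3/2,5/2].
\]
Only the indices $k\le2r$ are used, so each $A_k$ has a peak as an endpoint. Let $M_k=\max_{x\in A_k}N_T(x)$ and $R_k=j-M_k$. On $\mathcal E$ we have $4\eta\le R_k\le6\eta$. The pattern requires that the content of $W$ during $(T,\lambda]$ consists exactly of the following intervals:
\begin{itemize}
\item first, for $k=1,\ldots,2r$ in turn, $R_k-1$ {\em padding} intervals of the form $A_k+(-1)^ks$, each with its own $s\in(2\delta,3\delta)$;
\item then intervals $u_k=A_k-(-1)^ks$, each with its own $s\in(0,\delta)$, in the order $u_1,u_2$ if $r=1$ and $u_1,u_4,u_2,u_3$ if $r=2$.
\end{itemize}
We call these $R_k$ translates of $A_k$ the {\em $k$-copies}. The only intersections between copies with different indices are these: $u_1$ meets $u_2$, $u_3$ meets $u_4$, and every $2$-copy meets every $3$-copy.

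Let $A_k^\circ$ be $A_k$ shortened by $3\delta$ at each end. It is contained in every $k$-copy. By $\mathcal E$, each point of a $k$-copy lies in exactly the same old intervals as some point of $A_k^\circ$, and so does each point of $A_k$.

{\em The levels of the copies.}
Fix any outside input, and suppose that the pattern occurs. No outside interval meets a copy. An old interval meeting a copy has level at most $m$, by Lemma~\ref{lem:witness}.

On $u_1\cap u_2$ and $u_3\cap u_4$ we always have $N\le m+2<j$. Where a $2$-copy meets a $3$-copy, \eqref{eq:valley} gives $N\le j-\varepsilon j/4+13\eta<j$. At every other point of a $k$-copy, $N$ is at most $M_k$ plus the number of $k$-copies revealed so far. By Lemma~\ref{lem:witness}, all padding intervals have levels below $j$, and $\ell(u_k)\le j$.

Let $v$ be a padding $k$-copy. Every interval that precedes $v$ and meets it also meets $u_k$. So if $v$ contains an $i$-wall on arrival, the intervals forming that wall have a common point in $u_k$, which is again an $i$-wall. Hence $\ell(v)\le\ell(u_k)$.

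Now put $i=\ell(u_k)$. All $R_k-1\ge2\eta$ padding $k$-copies contain $A_k^\circ$ and have level at most $i$. If $i\le m$, then by \eqref{eq:peak} they create an $i$-wall in $A_k^\circ$ before $u_k$ arrives, which is impossible. Thus $i>m$. At a point of $A_k^\circ$ with $N_T=M_k$, we then have $D_i\ge M_k+R_k-1=j-1$ before $u_k$ arrives. This point is not an $i$-wall, so $i\ge j$.

Therefore every $u_k$ has level $j$, and no other interval of level $j$ meets any of them. Step~2 uses two colors on $u_1,u_2$ if $r=1$, and three colors on $u_1,u_4,u_2,u_3$ if $r=2$.

{\em The probability of the pattern.}
Let $P$ be the law of the process of intensity one, and let $X$ be the sum of $N_T(p)$ over the peaks. On $\mathcal E$ we have $X\le rj$, so the likelihood ratio on $W\times[0,T]$ satisfies
\[
\frac{dP}{dQ}=(T/b)^Xe^{r(b-T)}\ge(T/j)^{rj}e^{r(j-5\eta-\lambda)}\ge4^{-r}e^{-5r\eta}e^{-rI(j)}.
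\]
Given the first phase, let $R=\sum_kR_k\le24\eta$. The second phase has conditional $P$-probability $e^{-10\lambda/j}(\delta\lambda/j)^R/R!$. Hence the $P$-probability $q$ of the whole pattern satisfies
\[
\ln q\ge-rI(j)-O\bigl(\sqrt j\,(\ln j+\ln(j/\lambda))\bigr),
\]
with an absolute implied constant. On the other hand, by convexity,
\[
\ln L-rI(j)=r\bigl(I(w_r)-I(j)\bigr)\ge(w_r-j)\ln(j/\lambda)\ge\varepsilon j\ln(j/\lambda).
\]
Since $j/\lambda\ge1+\varepsilon$, we get $\ln(qL)\ge\frac12\varepsilon j\ln(1+\varepsilon)$ for large $j$. The claim follows from Lemma~\ref{lem:windows}, with $\nu$ equal to $P$ conditioned on the pattern.
\end{proof}

\begin{theorem}\label{thm:lower}
For the Poisson input with $L\to\infty$ and $\lambda\ge L^{-o(1)}$, with high probability
\[
\omega\ge(1-o(1))w_1\qquad\text{and}\qquad\KT\ge(1-o(1))(2w_1+w_2).
\]
\end{theorem}
\begin{proof}
Fix a small $\varepsilon>0$. For $r=1,2$, consider the integers $j$ with $\varepsilon w_1\le j\le(1-\varepsilon)w_r$ and $j\notin(\lambda,(1+\varepsilon)\lambda)$. There are at least $w_r-3\varepsilon w_1-2$ of them. By Lemma~\ref{lem:low} if $j\le\lambda$, and by Lemma~\ref{lem:high} otherwise, each of these levels uses at least $r+1$ colors with probability $1-o(1)$, uniformly in $j$. By Markov's inequality, with high probability at most $\varepsilon w_1$ of them fail to do so.

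Thus the number $n_r$ of levels using at least $r+1$ colors satisfies $n_r\ge w_r-4\varepsilon w_1-2$ with high probability. We have $\KT\ge2n_1+n_2$, and $\omega\ge n_1$ by Lemma~\ref{lem:witness}. Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

It remains to pass to a fixed number of intervals.

\begin{theorem}\label{thm:main}
Consider $n$ unit intervals whose left endpoints, in order of arrival, are independent and uniform in $[0,L]$. Suppose that $L\to\infty$ and $n\ge L^{1-o(1)}$. Define $w_1,w_2$ by \eqref{eq:w} with $\lambda=n/L$. Then with high probability
\[
\omega=(1+o(1))w_1,\qquad\KT=(1+o(1))(2w_1+w_2),\qquad\KT\ge(3/2-o(1))\,\FF .
\]
If, in addition, $n/(L\ln L)\to c\in[0,\infty]$, then $\KT/\omega$ converges in probability to the number $\rho(c)$ in \eqref{eq:rho}.
\end{theorem}
\begin{proof}
The first $n$ arrivals of the Poisson process have the required distribution. Fix $\varepsilon>0$. Since $n\to\infty$, with high probability the $n$th arrival occurs between times $\lambda/(1+\varepsilon)$ and $(1+\varepsilon)\lambda$. None of $\omega$, $\KT$ and $\FF$ decreases when intervals are appended to the input. Moreover, $w_r$ increases with $\lambda$, while
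\[
\frac{w_r}{\lambda}=H^{-1}\Bigl(\frac{\ln L}{r\lambda}\Bigr)
\]
decreases with $\lambda$. So changing $\lambda$ by a factor $1+\varepsilon$ changes $w_r$ by at most that factor.

We apply Theorem~\ref{thm:lower} at the earlier time and Theorem~\ref{thm:upper} at the later time, and let $\varepsilon\to0$. This gives the first two assertions, and also $\FF\le(2+o(1))w_2$. The third assertion follows because $2w_1+w_2\ge3w_2$.

Finally, with high probability $\KT/\omega=2+w_2/w_1+o(1)$, and
\[
\frac{w_2}{w_1}=\frac{H^{-1}(z/2)}{H^{-1}(z)}\qquad\text{with}\quad z=\frac{L\ln L}{n}.
\]
This ratio is continuous in $z>0$. It tends to $1$ as $z\to0$, because $H^{-1}(0)=1$. It tends to $1/2$ as $z\to\infty$, because $H^{-1}(z)\sim z/\ln z$. These are the three cases of \eqref{eq:rho}.
\end{proof}

\end{document}
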